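# The Value of Historical Data for Unbiased LLM Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized Active Querying (Wu et al., 2026a) uses the partially observed results of earlier language models to evaluate a new one with fewer queries. We ask how much such a history can be worth. We take a rank-$k$ logistic factor model with i.i.d. questions and $K$ models, record each outcome independently with probability $p$, and set $c=pK$. Among adaptive procedures that are unbiased on every bank and may know the generative model, the best standard error for model $i$ is $S_i/\sqrt n$ when the budget $n$ is small relative to the bank. Let $S_i^*$ be the corresponding constant for an oracle that knows every success probability. We prove three results.

- However the models drift, $\sum_i(S_i-S_i^*)^2\le 4k/p$, with no dependence on $K$ or on the factor norms.
- For $k\ge2$ and large $K$, some drifting sequence makes this sum at least $(\pi/4-o_k(1))k/p$.
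- For i.i.d. models under a smoothness condition, $\mathbb E S_{K+1}\ge(1-o(1))\pi(k-1)/(4c)$ as $c\to\infty$, at every signal strength. This constant is optimal.

The first result rests on an $O(\sqrt{kT})$ regret bound for the exponential loss with unbounded linear predictors. The same bound gives a finite-budget guarantee for arbitrary outcome matrices, through a procedure that is not computationally efficient.

## 1 Introduction

**Motivation** Wu et al. (2026a) estimate the accuracy of a large language model (LLM) on a fixed question bank by Factorized Active Querying (FAQ). FAQ fits a factor model to earlier models' outcomes and uses it to choose questions. It reports an unbiased Pro-Active Inference (PAI) estimate. In their experiments the effective sample size (ESS) increases up to fivefold with a complete history, but much less with a very sparse one. They also note that new models may drift away from the historical cohort.

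Their theory identifies the best PAI policy when all success probabilities are known. It does not say how close a given history can bring us to that oracle. We bound the loss that is due to sparsity and drift, and which no better method can recover.

**Problem description** Models $i=1,\dots,K$ arrive in order and have arbitrary factors $u_i\in\mathbb R^k$. Questions $j=1,\dots,N$ have i.i.d. factors $v_j\sim\mu$. Given the factors, the outcomes are independent:

$$Z_{ij}\sim\mathrm{Bern}\big(\sigma(u_i^\top v_j)\big),$$

where $\sigma$ is the sigmoid. Each outcome is recorded independently with probability $p$. The history of model $i$ consists of the recorded outcomes of models $1,\dots,i-1$. We write $c=pK$ for the expected number of records per question.

A procedure sees the history, makes at most $n$ adaptive, randomized queries to model $i$, and estimates $\theta_i=N^{-1}\sum_jZ_{ij}$. It is *design-unbiased* if, for every history, it is unbiased for every possible row in $\{0,1\}^N$. FAQ is design-unbiased. We let procedures know $\mu$ and all the $u_i$, but not the $v_j$.

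Let $P_{ij}=\mathbb P(Z_{ij}=1\mid\text{history})$ and $\varphi(x)=\sqrt{x(1-x)}$. Define

$$S_i=\mathbb E\,\varphi(P_{ij}),\qquad S_i^*=\mathbb E\,\varphi\big(\sigma(u_i^\top v_j)\big).$$

Concavity gives $S_i\ge S_i^*$. Theorem 3.1 shows that $S_i/\sqrt n$ is the optimal standard error as $n/N\to0$. We measure gains against $1/(4n)$, the worst-case variance of the sample mean. A constant $S$ thus corresponds to the ESS multiplier $1/(4S^2)$.

**Our contributions**

(a) *A bounded total cost of drift.* For every sequence of model factors and every $\mu$, we show that $\sum_i(S_i-S_i^*)^2\le4k/p$ (Theorem 3.4). We also bound the average standard error of a finite-budget procedure that needs no knowledge of the factors (Theorem 3.5).

(b) *A matching lower bound.* For $k\ge2$ and large $K$, checkpoints along a polynomial curve attain (a) up to a constant (Theorem 4.1). When the oracle's error is negligible, the multiplier that can be guaranteed for the average variance therefore lies between $c/(16k)$ and $(1+o_k(1))\,c/(\pi k)$.

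(c) *A quadratic ceiling.* Suppose that there is no drift and that the factor laws are smooth, for example Gaussian. As $c\to\infty$, the multiplier corresponding to the average standard error is at most

$$(1+o(1))\left(\frac{2c}{\pi(k-1)}\right)^2 .$$

The constant does not depend on the two laws and cannot be improved (Theorem 4.3).

## 2 Related Work

**Active statistical inference** PAI extends the active inference of Zrnic and Candès (2024). Wu et al. (2026b) develop it without replacement and analyze it with known residuals. Hsu and Shekhar (2026) bound the widths of confidence sequences in terms of prediction error. These analyses take the quality of the predictions as given, whereas we determine what quality the history permits.

**Survey sampling** Theorem 3.1 is an adaptive form of the bound of Godambe and Joshi (1965). Its proof uses an orthogonality argument familiar from decision trees (O'Donnell and Servedio, 2007). We include it as a starting point and do not regard it as new.

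**Transductive online learning** When the design is known in advance, Qian et al. (2024) obtain logistic regret $O(d\log T)$ without norm constraints. They also treat the square and hinge losses. Cumulative log loss can grow with the horizon, so a direct use of their bound would leave a factor $\log K$ in (a). We instead analyze the exponential loss of boosting (Friedman et al., 2000), for which we know of no earlier norm-free $\sqrt{dT}$ bound.

Our proof combines the forecaster of Shtarkov (1987) with a mixture representation of the loss, in the spirit of Schervish (1989). Our use of patterns on a random subset of rounds was suggested by the shattering potential of Goel et al. (2023). Theorem 3.5 borrows the simulation of future inputs from Kakade and Kalai (2005), and the dimension count for low-rank matrices from Srebro et al. (2004).

**Learning curves** Haussler et al. (1994) bound Bayesian learning curves through information gain. Amari (1993) found that the predictive entropy of a noiseless $d$-parameter classifier behaves as $d/t$ after $t$ examples. We prove the version of this law that we need, and convert it to an optimal bound on the standard error.

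## 3 Method

All proofs are in Appendix A.

### 3.1 An Efficiency Bound for Adaptive Evaluation

Given predictions $\hat p_j$ and a positive probability vector $q$, PAI averages independent copies of

$$\phi=\frac1N\sum_j\hat p_j+\frac{z_I-\hat p_I}{Nq_I},\qquad I\sim q .$$

Here $z$ is the new model's row. The *Neyman policy* is $q_j\propto\varphi(\hat p_j)$.

**Theorem 3.1.** *Every design-unbiased procedure satisfies*

$$n\,\mathbb E(\hat\theta_i-\theta_i)^2\ \ge\ S_i^2-\frac{nS_i}{2N}.$$

*PAI with $\hat p_j=P_{ij}$ and the Neyman policy satisfies $n\,\mathbb E(\hat\theta_i-\theta_i)^2\le S_i^2+1/(16N)$. If a design-unbiased procedure queries each question with probability at most $n/N$ given the history, then $n\,\mathbb E(\hat\theta_i-\theta_i)^2\ge(1-n/N)\,\mathbb E\varphi(P_{ij})^2$.*

### 3.2 Forecasting under the Exponential Loss

For $f\in(0,1)$, put

$$\ell(f,1)=\frac12\sqrt{\frac{1-f}{f}},\qquad \ell(f,0)=\frac12\sqrt{\frac f{1-f}} .$$

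If $f=\sigma(x)$, then $\ell(f,z)=\frac12e^{-(2z-1)x/2}$. For $z\sim\mathrm{Bern}(P)$, we have $\mathbb E\ell(f,z)\ge\varphi(P)$, with equality at $f=P$. This loss controls PAI even when the predictions are wrong.

**Lemma 3.2.** *For every fixed row $z$ and all $\hat p\in(0,1)^N$, the Neyman policy gives $\mathrm{sd}(\phi)\le N^{-1}\sum_j\ell(\hat p_j,z_j)$.*

A class $\mathcal F\subseteq(0,1)^T$ has *pseudo-dimension* at most $d$ if, for every $\xi\in\mathbb R^T$, the sets $\{t:f_t>\xi_t\}$ with $f\in\mathcal F$ shatter no $d+1$ indices. The class $\{(\sigma(u_t^\top v))_t:v\in\mathbb R^k\}$ has pseudo-dimension at most $k$ (Pollard, 1990).

**Theorem 3.3.** *Let $\mathcal F\subseteq(0,1)^T$ be nonempty, with pseudo-dimension at most $d$, where $d\ge1$. Let $a\in[0,\infty)^T$. There are forecasts $\hat f_t=\hat f_t(z_1,\dots,z_{t-1})\in(0,1)$, depending on $\mathcal F$ and $a$, such that for every $z\in\{0,1\}^T$,*

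$$\sum_ta_t\,\ell(\hat f_t,z_t)\ \le\ \inf_{f\in\mathcal F}\sum_ta_t\,\ell(f_t,z_t)+2\sqrt d\,\|a\|_2 .$$

The proof writes $\ell$ as a mixture of log losses with capped odds. Capping reduces the effective horizon from $T$ to the sum of the caps. The logarithm in the regret then disappears when we integrate over the caps.

### 3.3 The Total Cost of Drift

**Theorem 3.4.** *For every $K$, every $u_1,\dots,u_K\in\mathbb R^k$, every $\mu$, and every $p\in(0,1]$,*

$$\sum_{i=1}^K(S_i-S_i^*)^2\ \le\ \frac{4k}{p}.$$

Hence at most $4k/(p\varepsilon^2)$ models ever exceed their oracle constant by more than $\varepsilon$.

The theorem also limits how many fully observed rows are needed. Record a model's entire row only when its excess, given the rows recorded so far, is greater than $\varepsilon$. Apply the theorem with $p=1$ to the recorded subsequence. At most $4k/\varepsilon^2$ rows are ever recorded, and every other model has excess at most $\varepsilon$.

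Nonuniform querying is needed for a bound free of $K$. Take $p=1$, $u_i=(t_i,-1)$, and $v=B(1,y)$ with $y$ uniform on $[0,1]$, and let $B\to\infty$. Let the $t_i$ run through $\frac12,\frac14,\frac34,\frac18,\dots$, with $K=2^L-1$. Each of the $2^l$ models at depth $l\ge0$ has $S_i=2^{-l}/2$ and $\mathbb E\varphi(P_{ij})^2=2^{-l}/4$. Thus $\sum_iS_i^2<1/2$. The corresponding sum for uniform sampling, with any design-unbiased adjustment, is at least $L/4$.

### 3.4 A Finite-Budget Procedure

We now drop both the factor model and knowledge of the factors. Let $Z$ be any fixed binary matrix, and define

$$E_k(Z)=\inf_{\operatorname{rank}(X)\le k}\ \frac1{KN}\sum_{i,j}\ell\big(\sigma(X_{ij}),Z_{ij}\big).$$

Under the factor model, $\mathbb E E_k(Z)\le K^{-1}\sum_iS_i^*$.

Fix an integer $m$ with $1\le m\le pN$ and $2m<n$, and let $N_0=\lfloor m/p\rfloor$. For a mask $M\in\{0,1\}^{K\times N_0}$, let $\mathcal A_M$ be the unit-weight forecaster of Theorem 3.3. It visits the entries selected by $M$ row by row, and competes with all $K\times N_0$ logit matrices of rank at most $k$.

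**Algorithm 1** (evaluating model $i$)

1. Draw a random ordering of the bank, a uniform position $l\in[N_0]$, and fresh $\mathrm{Bern}(p)$ masks for rows $i,\dots,K$.
2. As a pilot, query those of the first $N_0$ questions whose fresh mask in row $i$ equals $1$. If there are more than $2m$, query none, set $\hat p\equiv1/2$, and go to step 4.
3. For each question $j$, take the first $N_0-1$ questions other than $j$ and insert $j$ at position $l$. Form $M$ from their true masks above row $i$ and their fresh masks elsewhere, and set $M_{il}=1$. Let $\hat p_j$ be the forecast of $\mathcal A_M$ for entry $(i,l)$.
4. Run $n-2m$ rounds of PAI with $\hat p$ and the Neyman policy.

**Theorem 3.5.** *Algorithm 1 is design-unbiased. Let $\mathrm{sd}_i$ be its standard deviation for model $i$, conditional on the history and steps 1–3. For every fixed $Z$,*

$$\frac1K\sum_{i=1}^K\mathbb E\,\mathrm{sd}_i\ \le\ \frac{E_k(Z)+6\sqrt{k/c}+9\sqrt{k/m}}{\sqrt{n-2m}} .$$

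## 4 Lower Bounds

### 4.1 Drift Limits the Gain to Linear Order

Let $T_p$ be geometric on $\{1,2,\dots\}$ with mean $1/p$, and set $\gamma(p)=(\mathbb E\sqrt{T_p})^2$. Then $\gamma(1)=1$, and we show below that $\gamma(p)\ge\pi/(4p)$.

**Theorem 4.1.** *Fix $k\ge2$ and $p\in(0,1]$, and let $r=k-1$. For all sufficiently large $K$, there is a rank-$k$ logistic factor model with*

$$\sum_{i=1}^K(S_i-S_i^*)^2\ \ge\ \gamma(p)\left(r-\sqrt{r/2}\right).$$

*Every model has expected accuracy $1/2$, and $\max_iS_i^*$ can be made arbitrarily small.*

The oracle's multiplier in this example is arbitrarily large. Nevertheless, as $n/N\to0$, every design-unbiased procedure has a multiplier of $O(c/k)$ for the average variance. This holds even if it knows the whole trajectory of model factors.

### 4.2 Without Drift, the Gain Is at Most Quadratic

We now draw $K+1$ models from one population and evaluate the last.

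**Assumption 4.2.** Let $k\ge2$.

- The factors $u_i=(x_i,t_i)\in\mathbb R^{k-1}\times\mathbb R$ are i.i.d. The vector $x$ is integrable and is not almost surely confined to a proper linear subspace.
- Given $x$, the coordinate $t$ has a continuous, positive density $g(\cdot\mid x)$, bounded uniformly in $x$.
- Question factors have the form $v=B(y,b)$, where $B>0$ is a deterministic signal strength and $b\ne0$ almost surely. Given $b$, the vector $y$ has a density on $\mathbb R^{k-1}$.

Any two nondegenerate Gaussian laws qualify.

**Theorem 4.3.** *Fix laws for $u$ and $(y,b)$ that satisfy Assumption 4.2. Along every sequence of $(K,p,B)$ with $c=pK\to\infty$,*

$$\liminf\ c\,\mathbb E S_{K+1}\ \ge\ \frac{\pi(k-1)}4 .$$

*For every $k\ge2$, equality holds for some such laws when $B$ grows fast enough.*

## 5 Discussion and Conclusion

With $c$ random records per question, the average excess over the oracle constant is at most $2\sqrt{k/c}$, and drift can force a root-mean-square excess of that order. For a smooth population without drift, the average constant is asymptotically at least $\pi(k-1)/(4c)$, whatever the signal strength. Lemma 3.2 also suggests fitting FAQ's factors by the exponential loss, since that loss bounds the standard error directly.

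The ceiling depends on the history being missing at random. In the noiseless limit of the example that attains Theorem 4.3, binary search recovers a question's whole column from $(k-1)\lceil\log_2(K+1)\rceil$ entries. A designed history can therefore be exponentially more economical.

Our results have limitations. The lower bounds concern design-unbiased estimators with no side information, such as question text. The constants in Theorems 3.4 and 4.1 differ, by a factor that tends to $4$ as $k\to\infty$ when $p=1$. Algorithm 1 is not computationally efficient, and it controls the average standard error rather than the sum of squares. We make no numerical claim about any particular leaderboard.

## A Proofs

### A.1 Proofs of Theorem 3.1 and Lemma 3.2

Condition on the history and drop the index $i$. The $Z_j$ are independent $\mathrm{Bern}(P_j)$ variables. Write $X_j=Z_j-P_j$ and $\varphi_j=\varphi(P_j)>0$, and let a bar denote an average over $j$. We may assume that $\hat\theta$ has finite variance.

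Let $A_j$ indicate that question $j$ is ever queried. Neither $A_j$ nor $\hat\theta(1-A_j)$ depends on $Z_j$. Design-unbiasedness therefore gives

$$\mathbb E[\hat\theta X_jA_j]=\mathbb E[\hat\theta X_j]=\mathbb E[\theta X_j]=\varphi_j^2/N .$$

The variables $X_jA_j$ have mean zero and variance $\varphi_j^2\,\mathbb EA_j$. They are orthogonal, because the event that both $j$ and $j'$ are queried, with $j$ first, does not depend on $Z_{j'}$.

Thus $Y=\sum_jX_jA_j/\varphi_j$ has $\mathbb EY^2\le n$ and $\mathrm{Cov}(\hat\theta,Y)=\bar\varphi$. Cauchy–Schwarz yields $\mathrm{Var}(\hat\theta)\ge\bar\varphi^{\,2}/n$. Moreover,

$$\mathbb E(\hat\theta-\theta)^2=\mathrm{Var}(\hat\theta)-\mathrm{Var}(\theta)=\mathrm{Var}(\hat\theta)-\overline{\varphi^2}/N .$$

Average over the history, and use Jensen's inequality and $\varphi^2\le\varphi/2$. This proves the first claim. If $\mathbb EA_j\le n/N$, the choice $Y=\sum_jX_jA_j$ gives $\mathrm{Var}(\hat\theta)\ge\overline{\varphi^2}/n$, which proves the third.

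For a fixed row and the Neyman policy,

$$\mathrm{Var}(\phi)\le\frac1{N^2}\sum_j\frac{(z_j-\hat p_j)^2}{q_j}=\overline{\varphi(\hat p)}\cdot\overline{(z-\hat p)^2/\varphi(\hat p)} .\tag{1}$$

With $\hat p=P$, the conditional mean of the right side is $\bar\varphi^{\,2}$. The $\varphi_j$ are i.i.d. in $[0,1/2]$, so $\mathbb E\bar\varphi^{\,2}\le S^2+1/(16N)$. This proves the second claim.

Lemma 3.2 follows from (1), the AM–GM inequality, and the identity $\frac12[\varphi(f)+(z-f)^2/\varphi(f)]=\ell(f,z)$. ∎

### A.2 Proof of Theorem 3.3

Discard rounds with $a_t=0$. For a cap $\beta>0$, define

$$o_\beta(f)=\min\Big\{\frac f{1-f},\beta\Big\},\qquad \lambda_\beta(f,z)=\log\big(1+o_\beta(f)\big)+z\log\frac\beta{o_\beta(f)}\ \ge0 .$$

Up to the term $z\log\beta$, this is the log loss of the forecast whose odds are $o_\beta(f)$. Its expectation under $z\sim\mathrm{Bern}(P)$ is minimized at $f=P$.

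**Lemma A.1 (Mixture representation).** *For $f\in(0,1)$ and $z\in\{0,1\}$,*

$$\ell(f,z)=\frac18\int_0^\infty\big[\lambda_\beta(f,z)+\lambda_\beta(1-f,1-z)\big]\beta^{-3/2}\,d\beta-\frac\pi4 .$$

*Proof.* Let $o=f/(1-f)$. Integration by parts gives

$$\int_0^\infty\lambda_\beta(f,z)\beta^{-3/2}d\beta=2\int_0^o\frac{d\beta}{(1+\beta)\sqrt\beta}+2z\int_o^\infty\beta^{-3/2}d\beta=4\arctan\sqrt o+\frac{4z}{\sqrt o}.$$

Add the same identity for $(1/o,1-z)$. The two arctangents sum to $\pi/2$. ∎

Define $\psi(x)=x$ for $x\le d$, and $\psi(x)=d\log(ex/d)$ for $x\ge d$.

**Lemma A.2 (Capped regret).** *For any caps $\beta_1,\dots,\beta_T>0$, there are sequential forecasts $g_t\in(0,1)$ such that, for all $z$ and all $f\in\mathcal F$,*

$$\sum_t\lambda_{\beta_t}(g_t,z_t)-\sum_t\lambda_{\beta_t}(f_t,z_t)\le\psi\Big(\sum_t\beta_t\Big).$$

*Proof.* Let $\rho_t=\beta_t/(1+\beta_t)$ and $\tilde f_t=\min(f_t,\rho_t)$. Put

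$$W(z)=\sup_{f\in\mathcal F}\prod_t\tilde f_t^{\,z_t}(1-\tilde f_t)^{1-z_t},\qquad \mathsf{Sh}=\sum_zW(z).$$

Let $g_t$ be the conditional probability of $z_t=1$, given $z_{<t}$, under the law $W/\mathsf{Sh}$.

Changing $z_t$ from $0$ to $1$ multiplies each product by at most $\beta_t$, so the same is true of $W$. Summing over future outcomes shows that the odds of $g_t$ are at most $\beta_t$. The cap therefore leaves $g_t$ unchanged. The terms $z_t\log\beta_t$ cancel, and the regret is at most $\log\mathsf{Sh}$.

To bound $\mathsf{Sh}$, replace $\mathcal F$ by a countable dense subset, which does not change $W$. Let the $\xi_t$ be i.i.d. uniform on $[0,1]$, and let $z^f=(\mathbf 1\{\xi_t<\tilde f_t\})_t$. Then

$$\mathsf{Sh}=\sum_z\sup_f\mathbb P(z^f=z)\le\mathbb E\,\#\{z^f:f\in\mathcal F\}.$$

Each $z^f$ vanishes outside $R=\{t:\xi_t<\rho_t\}$, and equals $\mathbf 1\{f_t>\xi_t\}$ on $R$. By Sauer's (1972) lemma, there are at most $\sum_{r\le d}\binom{|R|}r$ such vectors.

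With $x=\sum_t\beta_t$, we have $\mathbb E\binom{|R|}{r}\le x^r/r!$. Finally, $\sum_{r\le d}x^r/r!$ is always at most $e^x$, and is at most $(ex/d)^d$ when $x\ge d$. ∎

For each $s>0$, use the caps $\beta_t=sa_t^2$. Lemma A.2 gives forecasts $g_t^s$ for the class $\mathcal F$ and outcomes $z$. It also gives forecasts $\check g_t^s$ for the class $1-\mathcal F$, which has the same pseudo-dimension, and outcomes $1-z$. Both are continuous in $s$. For $y\in\{0,1\}$, set

$$Q_t(y)=\frac1{8a_t}\int_0^\infty\big[\lambda_{sa_t^2}(g_t^s,y)+\lambda_{sa_t^2}(\check g_t^s,1-y)\big]s^{-3/2}\,ds-\frac\pi4 .$$

The function $Q_t$ depends only on $z_{<t}$.

Integrate the two regret bounds against $\frac18s^{-3/2}ds$. Apply Lemma A.1 with the substitution $\beta=sa_t^2$, and use $\int_0^\infty\psi(x)x^{-3/2}dx=8\sqrt d$. For every $z$ and $f$, we obtain

$$\sum_ta_tQ_t(z_t)\le\sum_ta_t\ell(f_t,z_t)+2\sqrt d\,\|a\|_2 .\tag{2}$$

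In particular, all values of $Q_t$ are finite.

It remains to replace $Q_t$ by the loss of one forecast. The expected capped losses are minimized at the true probability. Lemma A.1 therefore implies

$$PQ_t(1)+(1-P)Q_t(0)\ge\varphi(P)\qquad\text{for all }P\in(0,1).$$

Letting $P$ tend to $0$ and to $1$ shows that $Q_t\ge0$. Dividing by $\varphi(P)$ and minimizing over $P$ then gives $4Q_t(0)Q_t(1)\ge1$.

Choose $\hat f_t$ so that $\ell(\hat f_t,1)=Q_t(1)$. Then $\ell(\hat f_t,0)=1/(4Q_t(1))\le Q_t(0)$, and (2) completes the proof. ∎

### A.3 Proof of Theorem 3.4

Consider one question, with factor $v$, column $z$, and recorded set $\Omega\subseteq[K]$. For $A\subseteq[i-1]$, write $S_i(A)=\mathbb E\varphi(\mathbb P(z_i=1\mid z_A))$. Then $S_i=\mathbb E S_i(\Omega\cap[i-1])$.

Set $a_i=S_i-S_i^*\ge0$. Fix $\Omega$, and apply Theorem 3.3 to the rounds in $\Omega$, with the class $\{(\sigma(u_i^\top v'))_{i\in\Omega}:v'\in\mathbb R^k\}$.

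The forecast in round $i$ is a function of $z_{\Omega\cap[i-1]}$, so its expected loss is at least $S_i(\Omega\cap[i-1])$. The comparator $v'=v$ has expected loss $S_i^*$. Hence

$$\sum_{i\in\Omega}a_i\big(S_i(\Omega\cap[i-1])-S_i^*\big)\le2\sqrt k\,\Big(\sum_{i\in\Omega}a_i^2\Big)^{1/2}.$$

Now average over $\Omega$. The event $i\in\Omega$ is independent of $\Omega\cap[i-1]$, so the left side has mean $p\|a\|_2^2$. By Jensen's inequality, the right side has mean at most $2\sqrt{kp}\,\|a\|_2$. Thus $\|a\|_2^2\le4k/p$. ∎

### A.4 Proof of Theorem 3.5

Step 3 uses only labels from the history and the pilot. Step 4 has positive sampling probabilities, so the procedure is design-unbiased.

Warren's (1968) theorem states that $r\ge D$ polynomials of degree at most two in $D$ variables realize at most $(8er/D)^D$ sign vectors in $\{\pm1\}^r$. The entries of a rank-$k$ matrix of size $K\times N_0$ are quadratic in $D=k(K+N_0)$ variables. Ties in a shattering can be removed by raising the thresholds slightly. Since $2^x>8ex$ for $x\ge8$, the comparator class has pseudo-dimension at most $8D$.

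Let $J$ be a uniform $N_0$-tuple of distinct questions, and let $M$ be an independent $\mathrm{Bern}(p)$ mask. Run $\mathcal A_M$ on the columns $J$ of $Z$. Theorem 3.3 and Jensen's inequality give

$$\mathbb E\sum_{i,l}M_{il}\,\ell(\hat f_{il},Z_{iJ_l})\le pKN_0\,E_k(Z)+2\sqrt{8D\,pKN_0}.$$

Divide by $pKN_0$, and use $pN_0\ge m/2$. With $l$ uniform,

$$\frac1K\sum_i\mathbb E\big[\ell(\hat f_{il},Z_{iJ_l})\,\big|\,M_{il}=1\big]\le E_k(Z)+\sqrt{\frac{32k}c+\frac{64k}m}.\tag{3}$$

Ignore the pilot cap for now, and choose $j$ uniformly. The tuple, position, and mask formed in step 3 have exactly the law of $(J,l,M)$ conditional on $M_{il}=1$. The left side of (3) therefore equals $(KN)^{-1}\sum_{i,j}\mathbb E\ell(\hat p_j,Z_{ij})$, where $\hat p$ is computed separately for each model.

The pilot size is binomial with mean at most $m$. By Chernoff's bound, it exceeds $2m$ with probability at most $e^{-m/3}\le m^{-1/2}$. On that event the loss is $1/2$, so the cap adds at most $1/(2\sqrt m)$. Lemma 3.2 finishes the proof. ∎

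### A.5 Proof of Theorem 4.1

**Construction.** Fix $\kappa>0$ and set $\delta=\kappa/K$. Let $z_1$ be a fair coin. At each later step the outcome flips with probability $\delta$, until it has flipped $r$ times. After that it stays constant.

Every path is the sign pattern at $1,\dots,K$ of a polynomial of degree at most $r$, with roots at half-integers. Take $u_i=(1,i,\dots,i^r)$, and let $v$ be $B$ times the coefficient vector of this polynomial. The law of $v$ is symmetric, so each expected accuracy is $1/2$.

As $B\to\infty$, we have $S_i^*\to0$, and the law of the column tends to that of the flip process. Also,

$$S_i(A)=\sum_{y\in\{0,1\}^A}\sqrt{\mathbb P(z_A=y,z_i=0)\,\mathbb P(z_A=y,z_i=1)}$$

is continuous in that law. It therefore suffices to prove a strict inequality for $\sum_iS_i^2$ in the flip process.

**Analysis.** For $t<i$, the latest recorded model before $i$ is $i-t$ with probability $\mathbb P(T_p=t)$. On this event, reveal all of $z_1,\dots,z_{i-t}$. By concavity, this can only decrease the mean of $\varphi$.

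If fewer than $r$ flips have occurred, the conditional probability that $z_i\ne z_{i-t}$ lies between $t\delta(1-\delta)^{t-1}$ and $t\delta$. Let $i=\lceil xK\rceil$ with $x\in(0,1]$, and let $K\to\infty$. The probability of fewer than $r$ flips tends to $\mathbb P(G>\kappa x)$, where $G\sim\mathrm{Gamma}(r,1)$. Fatou's lemma, applied to the sum over $t$, gives

$$\liminf_K\sqrt K\,S_{\lceil xK\rceil}\ge\sqrt{\kappa\gamma(p)}\;\mathbb P(G>\kappa x).$$

Since $\sum_iS_i^2=\int_0^1KS_{\lceil xK\rceil}^2\,dx$, a second application gives

$$\liminf_K\sum_iS_i^2\ge\gamma(p)\int_0^\kappa\mathbb P(G>y)^2\,dy .$$

Let $G'$ be an independent copy of $G$. As $\kappa\to\infty$, the integral tends to

$$\mathbb E\min(G,G')=r-\tfrac12\mathbb E|G-G'|>r-\sqrt{r/2}.$$

Choose $\kappa$, then $K$, then $B$ large.

Finally, a sum $X$ of $T_p$ independent standard exponentials is exponential with mean $1/p$, and $\mathbb E[X\mid T_p]=T_p$. Hence $\mathbb E\sqrt{T_p}\ge\mathbb E\sqrt X=\sqrt{\pi/(4p)}$. ∎

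### A.6 Proof of Theorem 4.3

Put $d=k-1$, and let $h$ be the binary entropy in nats. We first compare $\varphi$ with $h$. We then compute the entropy in a limiting geometric model, and finally pass to that limit.

**Lemma A.3.** *If $F$ is the distribution function of a compactly supported log-concave density, then*

$$\int\varphi(F(s))\,ds\ge\frac\pi4\int h(F(s))\,ds .$$

*Proof.* Log-concavity makes $I=F'\circ F^{-1}$ concave on $(0,1)$, because its derivative is $(\log F')'\circ F^{-1}$. Thus $\omega(x)=1/I(x)+1/I(1-x)$ is convex and symmetric about $1/2$, and so is nonincreasing on $(0,1/2]$.

Let $\Delta=\varphi-\frac\pi4h$. After a change of variables, the claim is $\int_0^{1/2}\Delta\omega\ge0$. We have

$$\Delta''=\frac{\pi\varphi-1}{4\varphi^3},\qquad \Delta(0)=0,\qquad \Delta'(0+)=\infty,\qquad \Delta'(1/2)=0 .$$

So $\Delta$ first increases and then decreases on $(0,1/2]$. Also $\int_0^{1/2}\Delta=0$, since $\int_0^1\varphi=\pi/8$ and $\int_0^1h=1/2$.

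Hence $\Delta$ changes sign once, from positive to negative, at some point $x_0$. Therefore $\int_0^{1/2}\Delta\omega\ge\omega(x_0)\int_0^{1/2}\Delta=0$. ∎

Let $\Lambda$ be a finite measure on $\mathbb R^d$ with $\int\|x\|\,d\Lambda<\infty$, not concentrated on a proper subspace. Draw hyperplanes $\{\zeta:x^\top\zeta=s\}$ from a Poisson process of intensity $\Lambda(dx)\,ds$. This process is translation invariant.

Let $C$ be the cell containing the origin. It is almost surely bounded. Indeed, choose $d$ independent directions in the support of $\Lambda$. On both sides of the origin there are hyperplanes with normals arbitrarily near each of them.

Write $|C|$ for the volume of $C$, and $F_C(x,s)$ for the fraction of that volume in $\{x^\top\zeta\le s\}$. Set

$$\Psi(C)=\iint\varphi\big(F_C(x,s)\big)\,ds\,\Lambda(dx).$$

**Lemma A.4.** $\mathbb E\Psi(C)\ge\pi d/4$.

*Proof.* Let hyperplanes arrive over time $\tau>0$, with intensity $\Lambda(dx)\,ds\,d\tau$. Let $C_\tau$ be the cell of the origin at time $\tau$, so that $C_\tau\overset d=C/\tau$.

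The variables $U=\log|C_1|$ and $V=\log|C_2|$ satisfy $U\ge V$ and $V\overset d=U-d\log2$. Hence

$$\mathbb E(U-V)=\int\big[\mathbb P(U>y)-\mathbb P(V>y)\big]\,dy=d\log2 .$$

For $\zeta\in C$, define

$$\mathcal G(C,\zeta)=\iint-\log\big(\text{fraction of }C\text{ on the side of }(x,s)\text{ containing }\zeta\big)\,ds\,\Lambda(dx).$$

The difference $U-V$ is the sum of the decreases in log-volume at the arrival times. We use Mecke's formula (Last and Penrose, 2017): for a Poisson process $\Pi$ of intensity $m$ and $f\ge0$,

$$\mathbb E\sum_{\chi\in\Pi}f(\chi,\Pi\setminus\chi)=\int\mathbb Ef(\chi,\Pi)\,m(d\chi).$$

Together with scaling, it gives

$$\mathbb E(U-V)=\int_1^2\mathbb E\mathcal G(C_\tau,0)\,d\tau=\mathbb E\mathcal G(C,0)\,\log2 .$$

Thus $\mathbb E\mathcal G(C,0)=d$.

Next, let $C(\zeta)$ be the cell containing $\zeta$. Translation invariance gives

$$\mathbb E\frac1{|C|}\int_C\mathcal G(C,\zeta)\,d\zeta=\int\mathbb E\frac{\mathbf 1\{0\in C(\zeta)\}\,\mathcal G(C(\zeta),\zeta)}{|C(\zeta)|}\,d\zeta=\int\mathbb E\frac{\mathbf 1\{-\zeta\in C\}\,\mathcal G(C,0)}{|C|}\,d\zeta=d .$$

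The left side equals $\mathbb E\iint h(F_C(x,s))\,ds\,\Lambda(dx)$. One-dimensional marginals of the uniform law on a convex body are log-concave (Prékopa, 1973). Apply Lemma A.3 for each $x\ne0$. ∎

**Reduction to noiseless responses.** Along any subsequence on which $B$ is bounded, $\mathbb ES_{K+1}\ge\mathbb ES_{K+1}^*$ stays away from zero. We may therefore assume that $B\to\infty$.

For one question, write $z_i=\mathbf 1\{u_i^\top v>\xi_i\}$, where the $\xi_i$ are independent standard logistic variables. Reveal $b$ and all the $\xi_i$, including $\xi_{K+1}$. By concavity, this can only decrease $\mathbb ES_{K+1}$.

Put $w=-y/b$ and $t_i'=t_i-\xi_i/(Bb)$. Then $z_i$ tells us whether $x_i^\top w<t_i'$. Given $x$ and $b$, the density of $t'$ is

$$g_c(s\mid x)=\mathbb E\,g\big(s+\xi/(Bb)\mid x\big).$$

It is uniformly bounded, and $g_c(s_c\mid x)\to g(s\mid x)$ whenever $s_c\to s$.

**The local limit.** Let $\mu_b$ be the density of $w$ given $b$, and let $\nu$ be the law of $x$. Almost surely, $w$ is a Lebesgue point of $\mu_b$ with $\mu_b(w)>0$. Fix such a pair $(b,w)$, and use the coordinates $\zeta=c(w'-w)$.

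Each recorded model contributes the hyperplane $(x,s)$ with $s=c(t'-x^\top w)$. Let $C^{(c)}$ be the cell of the origin. The posterior density is proportional to $\mu_b(w+\zeta/c)$ on this cell.

For a cell $C$, let $F^c_C(x,s)$ be the probability of $\{x^\top\zeta\le s\}$ under that density restricted to $C$. Define

$$\Psi_c(C)=\iint\varphi\big(F_C^c(x,s)\big)\,g_c(x^\top w+s/c\mid x)\,ds\,\nu(dx).$$

Integrating out the new model gives

$$c\,\mathbb ES_{K+1}\ge\mathbb E\,\Psi_c(C^{(c)}),\tag{4}$$

where the expectation includes $(b,w)$. Now take $\Lambda(dx)=g(x^\top w\mid x)\,\nu(dx)$, and note two facts.

1. For each fixed bounded cell $C$, the Lebesgue-point property gives $F_C^c\to F_C$. By Fatou's lemma, $\liminf\Psi_c(C)\ge\Psi(C)$.

2. The cell $C^{(c)}$ converges in total variation to the Poisson cell $C$. To see this, consider the hyperplanes that meet the ball of radius $L$, namely those with $|s|\le L\|x\|$. Their intensity is $g_c(x^\top w+s/c\mid x)\,ds\,\nu(dx)$, which converges in $L^1$ on this set by dominated convergence. Each of the $K$ models independently contributes such a hyperplane with probability $O(1/K)$, so the Poisson approximation error is $O(1/K)$. Whenever $C$ lies inside the open ball, these hyperplanes determine it. Let $L\to\infty$.

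For every $M<\infty$, these facts imply

$$\liminf\ \mathbb E\big[\Psi_c(C^{(c)})\mid b,w\big]\ge\mathbb E\min\{\Psi(C),M\}.$$

Let $M\to\infty$ and apply Lemma A.4. Fatou's lemma over $(b,w)$ in (4) proves the lower bound.

**Sharpness.** Let $x$ be uniform on the $d$ coordinate vectors. Let $b=1$, and let $t$ and the coordinates of $y$ be independent standard normals. For fixed $(K,p)$, let $B\to\infty$. Each model then compares its threshold $t$ with one coordinate of $w=-y$.

The number of recorded models sharing the new model's coordinate is $R\sim\mathrm{Bin}(K,p/d)$. The new outcome is uncertain exactly when the new threshold and that coordinate of $w$ are adjacent among $R+2$ exchangeable points. This has probability $2/(R+2)$.

On that event, the predictive probability is uniform on $[0,1]$, so $\varphi$ has mean $\pi/8$. Consequently,

$$\lim_{B\to\infty}\mathbb ES_{K+1}=\frac\pi4\,\mathbb E\frac1{R+2}\le\frac\pi4\,\mathbb E\frac1{R+1}\le\frac{\pi d}{4p(K+1)}<\frac{\pi d}{4c}.$$

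Taking $B$ large enough for each $(K,p)$ gives equality in the theorem. ∎
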